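# Convergence, exclusion and prescribed attractors in zero-sum replicator dynamics with an Allee term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicator dynamics in which the fitness of each type is a zero-sum payoff plus a fixed function of its own frequency. Every nonconstant analytic function of this kind belongs to exactly one of three classes. Either the interior orbits converge in all games, or no game has an interior attractor, or every smooth flow without rest points on a closed manifold occurs on an attracting invariant manifold of some game, up to a time scale and an arbitrarily small error. The number of types depends on the flow and on the error. Kuperman's mate-finding term with type-specific crowding is in the third class for every Allee constant $a>0$, and we locate the exact boundaries of the classes for shared crowding. For the type-specific term we also prove a packing law: along almost every orbit of every zero-sum game, the mean number of types above an explicit small frequency is at most $1+\sqrt{1+1/a}$. Every smaller integer is attained. When the bound leaves room for enough types, any smooth flow on a closed manifold can be approximated with no type below that frequency. With free total density, flows without rest points can be approximated whenever the mortality is positive and below the maximal birth rate.

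## I. Introduction

Zero-sum games are the basic model of cyclic competition in replicator dynamics [1,2]. With a linear fitness their behavior is rigid. The flow preserves a volume in the interior of the simplex, and no state or oscillation with all types present can be asymptotically stable [2,3]. Stable coexistence must therefore come from some other ingredient, and the demography of each type is a natural candidate.

Crowding favors rare types, while the difficulty of finding mates penalizes them. The second mechanism is an Allee effect [4,5]. Its consequences for large communities have been studied for competition along a resource axis [6] and for random symmetric interactions [7].

Our starting point is the work of Kuperman [8], who added to the payoff of each type the birth rate

$$\varphi(u)=\frac{u(1-u)}{u+a},\qquad a>0, \tag{1}$$

evaluated at its frequency. He classified the two-strategy games and found limit cycles in rock-paper-scissors. By linearizing at symmetric states he also obtained two thresholds: a critical Allee constant $a_c(n)=1/[n(n-2)]$ for $n$ types, and a critical weight $\kappa_c$ of type-specific crowding for two types. These results leave open how far the effects of a single demographic term can go, and whether the thresholds have any meaning in other games.

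Population models with freely chosen interactions can be very complicated. Smale [9] embedded arbitrary dynamics in competitive systems by choosing the nonlinear growth rates. Kozlov and Vakulenko [10] obtained arbitrary hyperbolic dynamics in Lotka-Volterra systems, and Andrade, Frongillo and Piliouras [11] approximated arbitrary flows by linear replicator equations. The last two constructions impose no zero-sum condition, and they place the prescribed motion on a level set of first integrals. Our setting is more constrained. The nonlinearity is fixed, the interactions are conservative, and the motion must attract an open set of initial conditions and persist under changes of the payoffs.

In this work we determine which demographic terms allow this. After introducing the model (Sec. II) and three general tools (Sec. III), we prove that analytic terms fall into three classes (Sec. IV). Two of them are governed by classical Lyapunov and volume arguments. Our main result is that every term outside these two approximately realizes all flows without rest points on closed manifolds, given enough types. We then show that $a_c(n)$ is a sharp limit on the number of types that are not very rare, for almost every orbit of every zero-sum game (Sec. V). Finally, we treat a free total density (Sec. VI) and show that $\kappa_c$ separates the absence of interior attractors from the third class (Sec. VII).

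## II. Model

We consider $n\ge2$ types with frequencies $x\in\Delta^{n-1}$, which obey

$$\dot x_i=x_i\Big[f_i-\sum_kx_kf_k\Big],\qquad f_i=s(x_i)+(Ax)_i. \tag{2}$$

The self-term $s$ is smooth on $[0,1]$ and is the same for all types. The model of Ref. [8] has $s=\varphi$. This function is strictly concave, and its maximum lies at

$$u_m=\sqrt{a^2+a}-a,\qquad \varphi(u_m)=1-2u_m,\qquad a=\frac{u_m^2}{1-2u_m}. \tag{3}$$

The game is zero-sum if $A^\top=-A$. Constant growth rates can be included in such a game. Indeed, if $B$ is antisymmetric and

$$A=B+b\mathbf 1^\top-\mathbf 1b^\top, \tag{4}$$

then $Ax=Bx+b$ up to a term common to all types, which cancels in Eq. (2).

An *interior attractor* is a nonempty, compact, invariant and asymptotically stable subset of the interior of the simplex. A matrix is *Hurwitz* if its eigenvalues have negative real parts. Scalar functions act on vectors componentwise.

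## III. General properties

### A. Volume

In the coordinates $y_i=\ln(x_i/x_n)\in\mathbb R$, Eq. (2) becomes $\dot y_i=f_i-f_n$. The velocity is bounded. Its divergence is the trace of $Df\,[\operatorname{diag}(x)-xx^\top]$, that is,

$$\operatorname{div}=\sum_{i<j}x_ix_j\big[s'(x_i)+s'(x_j)-\delta_{ij}\big], \tag{5}$$

where $\delta_{ij}=A_{ij}+A_{ji}-A_{ii}-A_{jj}$. For zero-sum games it does not depend on the payoffs, and it equals

$$T(x)=\sum_ix_i(1-x_i)s'(x_i). \tag{6}$$

Volume arguments have long been used to exclude stable states [2,3,12]. We need a version for individual orbits.

**Lemma 1.** *For every payoff matrix and Lebesgue almost every initial condition,*

$$\int_0^t\operatorname{div}(x(t'))\,dt'\le(n+1)\ln t\quad\text{for all large }t. \tag{7}$$

*Proof.* Let $J_k(y)$ be the exponential of this integral at an integer time $k\geq1$. It is the Jacobian of the time-$k$ map. Since the velocity is bounded, the integral of $J_k$ over a fixed ball is $O(k^{n-1})$. Hence $\sum_kk^{-n-1/2}J_k$ is locally integrable, and therefore finite almost everywhere. Taking logarithms, and using that the divergence is bounded between integer times, gives Eq. (7). ∎

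### B. Realization of a flow

Let $X$ be a smooth vector field on a closed manifold $M$, meaning compact and without boundary. Fix an *accuracy*, which consists of an integer $r\ge2$ and a number $\varepsilon>0$.

A compact invariant $C^r$ manifold is *normally attracting* if the following holds for some $t_0>0$ and some norms on its tangent and normal bundles. At each point, the linearized time-$t_0$ map has norm less than $\min(1,\mathfrak m^r)$ on the normal space, where $\mathfrak m$ is its least stretching factor on the tangent space.

A vector field $F$ *realizes* $X$ if there are a $C^r$ embedding $\mathcal E$ of $M$ with normally attracting invariant image and a constant $c>0$ such that

$$\|c\,\mathcal E^*F-X\|_{C^{r-1}}<\varepsilon. \tag{8}$$

In a population model we require all types to be present on $\mathcal E(M)$. This approach follows the method of realization of vector fields of Poláčik and Vakulenko [13,14]. We use two standard results.

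**(P1) Persistence** [15,16]. A normally attracting manifold is asymptotically stable. Every $C^r$-close vector field has a $C^r$-close normally attracting manifold. Realizing $X$ is thus an open property.

**(P2) Two time scales** [17]. Consider a smooth system

$$\xi'=f(\xi,w,\mu),\qquad \epsilon w'=g(\xi,w,\mu).$$

Suppose that $g(\xi,w_0(\xi),0)=0$, that $\partial_wg$ is Hurwitz there, and that the reduced field $f(\xi,w_0(\xi),0)$ realizes $X$. Then the full system realizes $X$ for all small $\epsilon>0$ and $|\mu|$.

Indeed, over a compact neighborhood of the realizing manifold, Fenichel's theorem gives a locally invariant graph that is $C^{r+1}$-close to $w_0$ and attracts at a rate of order $1/\epsilon$. One then applies (P1) inside this graph.

If $X$ has hyperbolic attractors, they survive in every sufficiently accurate realization. Suspensions of diffeomorphisms have no rest points, and they provide examples with any finite number of stable cycles or with hyperbolic strange attractors.

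### C. Coupling to a fast community

Fix an interior point $x^*$ and put $\mathsf D=\operatorname{diag}(x^*)$. Choose an $n\times(n-1)$ matrix $V$ with $\mathbf 1^\top V=0$ and $V^\top\mathsf D^{-1}V=I$, and let $W=\mathsf D^{-1}V$. Then

$$W^\top V=I,\qquad W^\top x^*=0,\qquad VV^\top=\mathsf D-x^*x^{*\top}.$$

The self-term enters the linearized dynamics through the symmetric matrix

$$Q=V^\top\operatorname{diag}\big(s'(x^*)\big)V,\qquad \operatorname{tr}Q=T(x^*). \tag{9}$$

It represents the form $\sum_is'(x_i^*)v_i^2$ on vectors with $\sum_iv_i=0$.

**Lemma 2.** *(a) If a symmetric matrix $Q$ has negative trace, there is an antisymmetric $B_0$ such that $\Lambda=Q+B_0$ is Hurwitz. The form $v^\top\Lambda^{-1}v$ has the same signature as $Q$.*

*(b) Let $\Lambda$ be invertible, and suppose that $v^\top\Lambda^{-1}v$ has at least $k$ positive and $k$ negative squares on a subspace $Y$. Let $L$ be a square matrix of any size whose symmetric part has at most $k$ eigenvalues of each sign. Then*

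$$L=B_1+K^\top\Lambda^{-1}K \tag{10}$$

*for some antisymmetric $B_1$ and some $K$ with range in $Y$.*

*Proof.* The first assertion is the known stabilization by rotation [18]. There is an orthonormal basis in which all diagonal entries of $Q$ equal the mean eigenvalue: choose one unit vector with this value and proceed by induction on its orthogonal complement. Let $B_0$ cancel the entries below the diagonal. Then $\Lambda$ is triangular with negative diagonal. The identity $(\Lambda v)^\top\Lambda^{-1}(\Lambda v)=v^\top Qv$ gives the signature.

For (b), diagonalizing both quadratic forms gives $K$ with range in $Y$ such that $\zeta^\top K^\top\Lambda^{-1}K\zeta=\zeta^\top L\zeta$ for all $\zeta$. The difference of the two matrices is then antisymmetric. ∎

## IV. Zero-sum games

### A. Three classes

**Theorem 1.** *Let $s$ be real analytic and nonconstant on $[0,1]$. Exactly one of the following cases holds.*

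*(i) $s'\le0$ on $[0,1]$. In each zero-sum game, all interior orbits converge to the same equilibrium.*

*(ii) $T\ge0$ on $\Delta^{n-1}$ for every $n$. No zero-sum game has an interior attractor.*

*(iii) Neither inequality holds. For every smooth vector field $X$ without zeros on a closed manifold, and every accuracy, there is a zero-sum game with finitely many types for which Eq. (2) realizes $X$.*

By (P1), the realization in case (iii) holds for an open set of payoff matrices.

The first two cases are incompatible, because $s'\le0$ and $s'(u)<0$ give $T(u,1-u)<0$ for $0<u<1$.

Case (i) is the convergence theorem for stable games [19]. Let $\hat x$ be a Nash equilibrium, so that $(x-\hat x)\cdot f(\hat x)\le0$ for all $x$. The relative entropy is nonnegative and satisfies

$$\frac{d}{dt}\sum_i\hat x_i\ln\frac{\hat x_i}{x_i}=(x-\hat x)\cdot f(x)\le\sum_i(x_i-\hat x_i)\big[s(x_i)-s(\hat x_i)\big].$$

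The last expression is negative for $x\ne\hat x$. It is integrable and uniformly continuous in time, so $x(t)\to\hat x$.

In case (ii), an interior attractor would have a compact neighborhood that some forward time map sends into its own interior. The volume of this neighborhood in the coordinates $y$ would decrease, contrary to $T\ge0$.

The rest of this section proves case (iii).

### B. The resident community

We first find an interior point $x^*$ at which $T<0$ and $Q$ has eigenvalues of both signs.

The function $T$ is continuous, and it does not change when we append zero frequencies. The open set $\{T<0\}$ therefore meets the interior of $\Delta^{n-1}$ for all large $n$.

Next, choose $u\in(0,1)$ with $s'(u)>0$. At an interior point with $x_1=u$, the vector $v=(1,-\frac1{n-1},\dots,-\frac1{n-1})$ gives $\sum_is'(x_i)v_i^2=s'(u)+O(1/n)$. For large $n$, the open set where $Q$ has a positive eigenvalue is thus also nonempty.

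Fix such an $n\ge3$. At an interior point outside both sets, $Q$ is negative semidefinite with nonnegative trace, so $Q=0$. Then $s'(x_i)+s'(x_j)=0$ for all $i\ne j$, and hence $s'(x_i)=0$ for all $i$. By analyticity there are only finitely many such points. The interior of the simplex remains connected after we remove them, so the two open sets intersect. We take $x^*$ in the intersection and call these $n$ types the residents.

### C. Rare types

The residents may offer only one damped and one amplified direction. The following proposition, proved in Appendices A and B, shows that this suffices.

**Proposition 1.** *Every smooth vector field without zeros on a closed manifold is realized, with any accuracy, by a Lotka-Volterra system*

$$\zeta_j'=\zeta_j\,[L(\zeta-\zeta^*)]_j,\qquad\zeta_j>0, \tag{11}$$

*in which $L$ is an antisymmetric matrix plus a matrix of rank at most one.*

The symmetric part of this $L$ has at most one eigenvalue of each sign. Lemma 2, applied to the residents, therefore gives $B_0$, $B_1$ and $K$ satisfying Eq. (10).

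We add one rare type for each $\zeta_j$. For small $\mu>0$ we use the coordinates

$$x_{\rm res}=\Big(1-\mu^3\sum_j\zeta_j\Big)x^*+\mu^2Vw,\qquad x_{\rm rare}=\mu^3\zeta,$$

and we define a zero-sum game by Eq. (4), with

$$B=\begin{pmatrix}WB_0W^\top&\mu^{-1}WK\\-\mu^{-1}K^\top W^\top&\mu^{-2}B_1\end{pmatrix},\qquad
b=-\begin{pmatrix}s(x^*)+\mu^2WK\zeta^*\\ s(0)\mathbf 1+\mu B_1\zeta^*\end{pmatrix}. \tag{12}$$

Since $W^\top x_{\rm res}=\mu^2w$, the fitnesses are, up to a common term,

$$\begin{aligned}
f_{\rm res}&=\mu^2\big[\operatorname{diag}(s'(x^*))Vw+WB_0w+WK(\zeta-\zeta^*)\big]+O(\mu^3),\\
f_{\rm rare}&=\mu\big[B_1(\zeta-\zeta^*)-K^\top w\big]+O(\mu^3).
\end{aligned}$$

Here and below, $O(\mu^k)$ denotes $\mu^k$ times a function that is smooth in the coordinates and in $\mu$.

The mean of these fitnesses is $O(\mu^2)$. From $W^\top\mathsf D=V^\top$ and $V^\top\mathbf 1=0$ we get $\mu^2\dot w=V^\top f_{\rm res}+O(\mu^4)$. Equation (2) thus becomes

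$$\begin{aligned}
\dot w&=\Lambda w+K(\zeta-\zeta^*)+O(\mu),\\
\dot\zeta_j&=\mu\,\zeta_j\big[B_1(\zeta-\zeta^*)-K^\top w+O(\mu)\big]_j .
\end{aligned} \tag{13}$$

In the time $\mu t$ this is a system of type (P2), with $w_0=-\Lambda^{-1}K(\zeta-\zeta^*)$. By Eq. (10), its reduced field is Eq. (11). It realizes $X$ for small $\mu$, which completes the proof of Theorem 1. ∎

## V. Number of types

### A. Packing law

We now take $s=\varphi$. The preceding construction uses types of very small frequency. Mate limitation bounds the number of the others, however strong the zero-sum interactions are.

Let $u_0$ be the positive root of

$$q(u)=u^2+(1+2a-2u_m)u-2au_m .$$

We have $q(u_m)=u_m(1-u_m)>0$ and $q(a)=a(11u_m^2-6u_m+1)/(1-2u_m)>0$. Hence $u_0<\min(a,u_m)$. Moreover, $u_0\sim2a^{3/2}$ as $a\to0$. Let $S(x)$ be the number of types with $x_i\ge u_0$.

**Theorem 2.** *Let $s=\varphi$, and let $A$ be a zero-sum game of any size, or more generally any game with all $\delta_{ij}\le0$. For almost every initial condition,*

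$$\limsup_{t\to\infty}\frac1t\int_0^tS(x(t'))\,dt'\le\frac1{u_m}=1+\sqrt{1+\frac1a}. \tag{14}$$

*Every positive integer below $1/u_m$ is the value of $S$ at an asymptotically stable equilibrium of a zero-sum game.*

*Proof.* Using Eq. (3), a comparison of coefficients gives

$$u(1-u)\varphi'(u)=2(1-2u_m)(u_m-u)+\frac{(u-u_m)^2\,q(u)}{(u+a)^2}. \tag{15}$$

For $u\ge u_0$ the last term is nonnegative. For $u<u_0$ the left side is nonnegative, and in particular at least $-2(1-2u_m)u$. Summing over the types, we obtain

$$\operatorname{div}\ge T(x)\ge2(1-2u_m)\,[u_mS(x)-1].$$

Lemma 1 now gives Eq. (14).

If $2\le n<1/u_m$ and $A=0$, all eigenvalues at the barycenter equal $\varphi'(1/n)/n<0$, and $S=n$ there. The value one is attained by a single type. ∎

For $n\ge3$, the inequality $n<1/u_m$ is equivalent to $a<a_c(n)$. The local threshold of Ref. [8] is therefore a global one. If $a>a_c(n)$, then in every zero-sum game the orbits that keep $n$ types above $u_0$ form a null set.

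### B. Dynamics below the bound

On the other side of this threshold we need neither rare types nor any restriction on rest points.

**Theorem 3.** *Let $s=\varphi$. For every smooth vector field $X$ on a closed manifold and every accuracy, there is $n_0\geq3$ with the following property. If $n\ge n_0$, $0<a<a_c(n)$ and $u<u_m$, then some zero-sum game with $n$ types realizes $X$ on a manifold where all frequencies exceed $u$.*

*Proof.* Let $Z=\{v\in\mathbb R^k:\sum_iv_i=0\}$, and let $\Pi$ be the orthogonal projection onto $Z$. Appendix C gives $k$, a linear map $\tilde L$ of $Z$ and $\tilde c\in Z$ such that

$$v'=-\Pi(v^2)+\tilde Lv+\tilde c \tag{16}$$

realizes $X$. We put $n_0=3k$.

Define $x^*$ by placing $k$ types at $u_m$ and $k$ types at $u_m-\eta$, and dividing the remaining frequency equally among the other $n-2k$ types. Since $nu_m<1$, the frequency in the third group exceeds $u_m$ even at $\eta=0$. For small $\eta>0$ we therefore have $T(x^*)<0$ and $\min_ix_i^*>u$.

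Split $V=(V_0,V_1)$ so that the columns of $V_0$ span the copy of $Z$ supported on the first group, and split $W=(W_0,W_1)$ accordingly. Since $\varphi'(u_m)=0$, we have $Q=0\oplus Q_1$. The matrix $Q_1$ has negative trace. The second and third groups give it at least $k-1$ eigenvalues of each sign. By Lemma 2, there is a Hurwitz $\Lambda=Q_1+B_0$ such that every $(k-1)\times(k-1)$ matrix $L$ has the form (10).

Put $x=x^*+\mu^2V_0\xi+\mu^3V_1w$, and use Eq. (4) with

$$B=W\begin{pmatrix}\mu^2B_1&-\mu K^\top\\ \mu K&B_0\end{pmatrix}W^\top,\qquad b=-\varphi(x^*)+\mu^4W_0c .$$

The self-term expands as

$$\varphi(x)-\varphi(x^*)=\mu^3\operatorname{diag}(\varphi'(x^*))V_1w+\tfrac12\mu^4\varphi''(u_m)(V_0\xi)^2+O(\mu^5).$$

Up to a common term, $f=O(\mu^3)$, and so $W^\top\dot x=V^\top f+O(\mu^5)$. This gives

$$\begin{aligned}
\dot\xi&=\mu^2\big[\tfrac12\varphi''(u_m)V_0^\top(V_0\xi)^2+B_1\xi-K^\top w+c+O(\mu)\big],\\
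\dot w&=\Lambda w+K\xi+O(\mu).
\end{aligned}$$

The reduced field has the arbitrary affine part $L\xi+c$. On the first group $V_0V_0^\top=u_m\Pi$. The substitution $v=-\frac12u_m\varphi''(u_m)V_0\xi$ therefore turns it into Eq. (16) for suitable $L$ and $c$. By (P2), the game realizes $X$ within a distance $O(\mu^2)$ of $x^*$. ∎

## VI. Free total density

Without regulation, the densities $z_i$ in the model of Ref. [8] satisfy

$$\dot z_i=z_i\big[\varphi(z_i)-m+(Az)_i/\nu\big],\qquad\nu=\sum_kz_k, \tag{17}$$

where $m$ is the mortality. At a symmetric rock-paper-scissors state with stable total density, the self-term damps the oscillations [8]. This does not extend to general zero-sum games.

**Theorem 4.** *Fix $a>0$ and put $m_c=1-2u_m$. If $m>m_c$, the population dies out in every zero-sum game. If $0<m<m_c$, every smooth vector field without zeros on a closed manifold is realized, with any accuracy, by Eq. (17) for some zero-sum game.*

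*Proof.* In a zero-sum game $\dot\nu=\sum_iz_i[\varphi(z_i)-m]\le(m_c-m)\nu$, which proves the first claim.

For $0<m<m_c$, let $u_A<u_m<u_C$ be the roots of $\varphi=m$. We take the residents $z^*=(u_A,u_C,\dots,u_C)$, with $2k$ copies of $u_C$ and total density $\nu^*$. Put

$$\mathsf D=\operatorname{diag}(z^*),\qquad e=\mathsf D^{1/2}\mathbf 1/\sqrt{\nu^*},\qquad Q=\operatorname{diag}(q_+,-q_-,\dots,-q_-),$$

where $q_+=u_A\varphi'(u_A)>0$ and $q_-=-u_C\varphi'(u_C)>0$. Choose $k$ with $2kq_->q_++q_-$.

Split $e^\perp$ into $k$ orthogonal planes on which the first coordinate vector has projections of equal length. Let $B_0$ vanish on $e$ and generate a rotation with angular velocity $j\Omega$ on the $j$th plane. Its eigenvalues are simple. Each of its unit eigenvectors $v$, including $e$, has $|v_1|^2\le1/(2k)$ and hence $\bar v^\top Qv<0$. As $\Omega\to\infty$, the real parts of the eigenvalues of $\Lambda=Q+B_0$ tend to these numbers. We fix $\Omega$ so that $\Lambda$ is Hurwitz.

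Now $\Lambda v\in e^\perp$ if and only if $e^\top Qv=0$. Since $e^\top Qe<0$, the form $Q$ has one positive and $2k-1$ negative squares on this hyperplane. The form of $\Lambda^{-1}$ is therefore indefinite on $e^\perp$. By Lemma 2(b), the matrix $L$ of Proposition 1 satisfies Eq. (10) with $K^\top e=0$.

Take $B$ from Eq. (12) with $W=\mathsf D^{-1/2}$, and set

$$A=\nu^*B+b\mathbf 1^\top-\mathbf 1b^\top,\qquad b=\begin{pmatrix}-\mu^2WK\zeta^*\\ m\mathbf 1-\mu B_1\zeta^*\end{pmatrix}.$$

In the coordinates $z_{\rm res}=z^*+\mu^2\mathsf D^{1/2}w$ and $z_{\rm rare}=\mu^3\zeta$ we have

$$Bz=\begin{pmatrix}\mu^2W(B_0w+K\zeta)\\ \mu(B_1\zeta-K^\top w)\end{pmatrix},\qquad \nu=\nu^*+O(\mu^2),\qquad b\cdot z=O(\mu^3).$$

Substitution in Eq. (17) gives Eq. (13) again, and (P2) applies. ∎

## VII. Shared crowding

When the total density is held at a fraction $\rho$ of the carrying capacity, and type-specific crowding has weight $\kappa$, the self-term of Ref. [8] becomes

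$$\Phi(u)=\frac{(1-\rho)u+\kappa\rho\,u(1-u)}{u+\tilde a},\qquad\tilde a=\frac a\rho. \tag{18}$$

We assume $0<\rho\le1$, $0\le\kappa\le1$ and $(\rho,\kappa)\ne(1,0)$. We also let wins and losses differ. A *$\delta$-game* has $A_{ii}=0$ and $A_{ij}+A_{ji}=\delta$ for all $i\ne j$, as rock-paper-scissors does when the win exceeds the loss by $\delta$.

**Theorem 5.** *Consider Eq. (2) with $s=\Phi$ and $\delta$-games of arbitrary size.*

*(i) If $\delta\ge2\Phi'(0)$, all interior orbits of each game converge to the same equilibrium.*

*(ii) If $\delta\le2\Phi'(\frac12)$, no game has an interior attractor. If the inequality is strict, almost every orbit satisfies*

$$\int_0^t\Big(1-\sum_ix_i^2\Big)dt'=O(\ln t). \tag{19}$$

*(iii) If $2\Phi'(\frac12)<\delta<2\Phi'(0)$, every smooth vector field without zeros on a closed manifold is realized, with any accuracy, by some game.*

*Proof.* A $\delta$-game is an antisymmetric matrix plus $\frac\delta2(\mathbf 1\mathbf 1^\top-I)$. It is therefore equivalent to a zero-sum game with self-term $\Phi(u)-\delta u/2$. The derivative

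$$\Phi'(u)=\frac{\tilde a\,[1-\rho+\kappa\rho(1+\tilde a)]}{(u+\tilde a)^2}-\kappa\rho$$

is strictly decreasing and convex. Since $x_i+x_j\le1$, Eq. (5) gives

$$\operatorname{div}\ge\big[\Phi'(\tfrac12)-\tfrac\delta2\big]\Big(1-\sum_ix_i^2\Big),$$

with equality at $x=(\frac12,\frac12)$. The three ranges of $\delta$ are thus the three cases of Theorem 1, and Lemma 1 gives Eq. (19). ∎

We always have $\Phi'(0)>0$, while $\Phi'(\frac12)<0$ is equivalent to

$$\kappa>\kappa_c=\frac{4(1-\rho)a}{\rho^2}.$$

This is the threshold found in Ref. [8] for two types, and it governs zero-sum games of every size. For $\kappa<\kappa_c$, almost every orbit stays near the pure states except during a total time $O(\ln t)$. For $\kappa>\kappa_c$, case (iii) holds. In the basic model, $\rho=\kappa=1$, case (iii) covers the whole interval $-2/(1+2a)^2<\delta<2/a$.

## VIII. Discussion

We have classified the analytic self-terms of zero-sum replicator dynamics. Alone, such a term generates a gradient flow, and the game alone has no interior attractor. Together they approximate every flow without rest points on a closed manifold, unless the self-term is decreasing or never contracts volume. For mate finding, the two thresholds obtained by linearization in Ref. [8] turn out to be sharp global boundaries.

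These results have limits. They establish the existence of open sets of games, and they do not describe a typical game. The attractors are local, and the number of types grows with the complexity of the flow. Theorems 1, 4 and 5 use rare types with large payoffs, so in a finite population they would require a very large size. Theorem 3 avoids rare types and allows rest points, but it needs a small $a$. We do not know whether flows with arbitrarily many rest points can be realized for every $a$.

Natural next questions are the least number of types needed for a strange attractor, and how close random zero-sum games come to the bound (14).

## Appendix A: A scalar equation

Let $X$ have no zeros on a closed manifold $M$ of dimension $D$, and put $N=2D+2$. We show that $X$ is realized by an equation

$$\chi(\partial)\,y=G\big(y',\dots,y^{(N)}\big),\qquad\partial=d/dt, \tag{A1}$$

viewed as a system in $\mathbb R^{N+1}$. Here $\chi$ is a monic polynomial of degree $N+1$ with $\chi(0)\ne0$, and $G$ is a polynomial without constant or linear terms. Appendix B depends on the fact that $G$ does not involve $y$ itself.

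### 1. The observable

For a smooth function $h$ on $M$, write $h_k=X^kh$. Let $U(h)$ be the open set where $dh_1,\dots,dh_D$ are independent and the resulting relation

$$dh+\sum_{k=1}^Dw_k\,dh_k=0 \tag{A2}$$

has $w_D>0$. We first construct $h$ such that every orbit meets $U(h)$.

In a flow box with coordinates $(t,p_2,\dots,p_D)$ and $X=\partial_t$, consider

$$h^\circ=e^{-t}+\sum_{j=2}^Dp_je^{-jt}.$$

Its $D$ summands form a coordinate system, and they are eigenfunctions of $X$ with distinct nonzero eigenvalues. The differentials $dh_1^\circ,\dots,dh_D^\circ$ are thus independent. Moreover, $\prod_{j=1}^D(1+X/j)h^\circ=0$, so $w_D=1/D!>0$.

Choose finitely many closed disks $\Sigma_1,\Sigma_2,\dots$, each in the section $t=0$ of a flow box, such that every orbit meets one of them. Suppose that all orbits through the first $i-1$ disks meet $U(h)$. By compactness, there is a small $\eta>0$ such that each of these orbits has a segment of duration $\eta$ in $U(h)$.

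Replace $h$ by $h^\circ$ near $\Sigma_i$, using a cutoff with compact support in the part $|t|\le\eta/3$ of its box. This support contains no orbit segment of duration $\eta$. The previous orbits therefore still meet $U(h)$, and now so do those through $\Sigma_i$. After finitely many steps every orbit meets $U(h)$. By compactness, some compact subset of $U(h)$ already meets every orbit, so the property survives small perturbations of $h$.

We next perturb $h$ so that $\mathbf h=(h_1,\dots,h_{N-1})$ embeds $M$ in $\mathbb R^{2D+1}$, following the transversality argument of Takens [20]. Embed $M$ in a Euclidean space and add to $h$ a polynomial $P$ of large fixed degree. The $N$-jets of $P$ at any two distinct points can be chosen freely, and $X\ne0$. Hence the maps

$$(p,q,P)\mapsto\mathbf h(p)-\mathbf h(q)\quad(p\ne q),\qquad (v,P)\mapsto d\mathbf h(v)\quad(0\neq v\in TM)$$

are submersions. For fixed $P$ their domains have dimension $2D$. By parametric transversality, for almost every $P$ neither map has a zero. We fix such a small $P$ and write $U=U(h)$.

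The map $\mathcal E=(h_0,\dots,h_{N-1})$ is then an embedding of $M$ in $\mathbb R^N$.

### 2. Equations with a given linearization

Call an operator $\mathcal L=1+\sum_{k=1}^N\ell_k(p)\,\partial^k$ with smooth coefficients *admissible* if

$$\ell_N>0,\qquad dh+\sum_{k=1}^N\ell_k\,dh_k=0. \tag{A3}$$

Pointwise convex combinations of admissible operators are admissible. An admissible $\mathcal L_0$ exists on all of $M$: we set $\ell_N=1$ and use that $dh_1,\dots,dh_{N-1}$ span each cotangent space.

Let $\pi$ be a smooth map from a neighborhood of $\mathbf h(M)$ to $M$ with $\pi\circ\mathbf h=\mathrm{id}$. For an admissible $\mathcal L$ define

$$H(y_1,\dots,y_N)=h(p)-\sum_{k=1}^N\ell_k(p)\,[y_k-h_k(p)],\qquad p=\pi(y_1,\dots,y_{N-1}).$$

Since $\partial H/\partial y_N=-\ell_N<0$, the equation

$$y=H\big(y',\dots,y^{(N)}\big) \tag{A4}$$

defines a vector field near $\mathcal E(M)$. It is solved by $y=h(p(t))$ for every orbit $p(t)$ of $X$. Thus $\mathcal E(M)$ is invariant and carries the flow of $X$.

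Along these solutions Eq. (A3) gives $dH=-\sum_k\ell_k\,dy_k$. The variational equation of Eq. (A4) is therefore $\mathcal L\,\delta y=0$.

### 3. Normal attraction

Choose a smooth $\psi\ge0$ with compact support in $U$ that is positive somewhere on every orbit. By compactness, there are $t_0,c_0>0$ such that $\int_0^{t_0}\psi(p(t))\,dt\ge c_0$ for every initial point. Choose also a cutoff $0\le\theta\le1$, supported in $U$ and equal to one near the support of $\psi$.

For $\lambda\ge0$ put $g=1+\lambda\psi$, and define on $U$

$$\mathcal W=1+\sum_{k=1}^Dw_k\partial^k,\qquad\mathcal L_g=(1+g^{-1}\partial)^{N-D}\,\mathcal W,$$

where $\partial$ acts on the coefficients as $X$. The operator $\mathcal L_g$ has constant term one and leading coefficient $g^{D-N}w_D>0$. Taking Lie derivatives of Eq. (A2) shows that it is admissible. We use in Eq. (A4) the operator

$$\mathcal L=\theta\mathcal L_g+(1-\theta)\mathcal L_0 .$$

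Over $U$, consider the linear forms

$$\sigma_j=(1+g^{-1}\partial)^j\,\mathcal W\,\delta y,\qquad0\le j<N-D,$$

in the variables $\delta y,\dots,\delta y^{(N-1)}$. They vanish on the tangent space of $\mathcal E(M)$. They are independent, because $\sigma_j$ has order exactly $D+j$. Hence they are coordinates on the normal bundle.

Near the support of $\psi$ the variational equation reads

$$\dot\sigma_j=g(\sigma_{j+1}-\sigma_j),\qquad\sigma_{N-D}=0 .$$

The form $\sum_j\sigma_j(\sigma_{j+1}-\sigma_j)$ is negative definite. It follows that $\frac d{dt}|\sigma|^2\le-c_1g|\sigma|^2$ there, with $c_1>0$ depending only on $N-D$.

Fix a smooth squared Euclidean norm $\mathcal V_0$ on the normal bundle, and put $\mathcal V=\theta|\sigma|^2+(1-\theta)\mathcal V_0$. Outside the support of $\psi$, neither $\mathcal L$ nor $\mathcal V$ depends on $\lambda$. Consequently,

$$\dot{\mathcal V}\le(C-c_1\lambda\psi)\,\mathcal V$$

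on all of $M$, with $C$ independent of $\lambda$. In a time $t_0$, $\mathcal V$ is multiplied by at most $\exp(Ct_0-c_0c_1\lambda)$. The tangential flow is that of $X$ for every $\lambda$. For large $\lambda$, the manifold $\mathcal E(M)$ is therefore normally attracting, and Eq. (A4) realizes $X$.

Finally, consider $\epsilon y^{(N+1)}+y=H(y',\dots,y^{(N)})$. Its fast variable $y^{(N)}$ has eigenvalue $-\ell_N<0$, and its reduced system is Eq. (A4). By (P2) it realizes $X$ for some $\epsilon>0$. By (P1) we can then replace $H$ by a polynomial. We divide by $\epsilon$, move the linear terms to the left, and remove the constant by a shift of $y$. The result is Eq. (A1), with $\chi(0)=1/\epsilon$.

## Appendix B: Lotka-Volterra systems

We prove Proposition 1 by obtaining Eq. (A1), up to a small error, as a reduced system.

### 1. Ridge functions

We use a standard approximation [21]. Let $G$ be a polynomial, and let $\sigma$ be smooth near zero with $\sigma^{(l)}(0)\ne0$ for every degree $l$ that occurs in $G$. Then there is a fixed $J$ such that, on any ball, $G$ is a $C^r$ limit of sums

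$$\sum_{j=1}^Jc_j\,\sigma(k_j\cdot\mathbf y)\qquad\text{with all }k_j\to0. \tag{B1}$$

Indeed, $G$ is a finite linear combination of powers $(k\cdot\mathbf y)^l$, and

$$\sigma^{(l)}(0)\,(k\cdot\mathbf y)^l=\lim_{\eta\to0}\eta^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\sigma(i\eta\,k\cdot\mathbf y).$$

We apply this to the polynomial $G$ of Eq. (A1), with $\sigma(u)=u-\ln(1+u)$. We fix $J$ now. The numbers $c_j$ and the vectors $k_j=(k_{j1},\dots,k_{jN})$ will be chosen in the last step.

### 2. The linear part

Put $d=N+1$ and fix an even $l\ge4d+J$. Let $B$ be an invertible antisymmetric $l\times l$ matrix with simple eigenvalues, and let $\alpha$ be a cyclic vector for it. The pole placement theorem [22] states that $\beta\mapsto\det(\lambda-B-\alpha\beta^\top)$ is an affine bijection from $\mathbb R^l$ onto the monic real polynomials of degree $l$. The vector $\alpha$ is also cyclic for each $B+\alpha\beta^\top$.

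The vectors $\beta$ that give a polynomial $\lambda^d\omega(\lambda)$, with all roots of $\omega$ in the open left half-plane, form a set of dimension $l-d\ge3d$. We choose one for which the $2d$ vectors

$$B^{-i}\alpha,\quad B^{-i}\beta,\qquad1\le i\le d, \tag{B2}$$

are independent. This is possible because a dependence means $P_1(B)\alpha=P_2(B)\beta$ for polynomials of degree less than $d$, with $P_2\ne0$. Since $\dim\ker P_2(B)<d$, the vectors $\beta$ with a dependence form a semialgebraic set of dimension less than $3d$.

Put $\tau=\mu^2$, and let $L_\mu=B+\alpha\beta_\mu^\top$ have characteristic polynomial $\tau^d\chi(\lambda/\tau)\,\omega(\lambda)$. It is smooth in $\mu$, and $\beta_0=\beta$. Let $C_\mu$ and $\Lambda$ be the companion matrices of $\tau^d\chi(\lambda/\tau)$ and $\omega(\lambda)$, with ones above the diagonal.

For small $\mu$, the matrices $L_\mu$ and $C_\mu\oplus\Lambda$ are cyclic and have the same characteristic polynomial. Matching the bases generated by fixed cyclic vectors gives a similarity that is smooth in $\mu$:

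$$L_\mu=\mathsf T_\mu\,(C_\mu\oplus\Lambda)\,\mathsf T_\mu^{-1}.$$

Denote the first $d$ columns of $\mathsf T_\mu$ by $q_0,\dots,q_N$ and the remaining block by $\mathsf S$. Denote the first $d$ rows of $\mathsf T_\mu^{-1}$ by $p_0^\top,\dots,p_N^\top$ and the remaining block by $\mathsf R$.

At $\mu=0$ the $q_i$ span the generalized kernel of $L_0$. The equation $L_0q=q'$ gives $q=B^{-1}[q'-(\beta\cdot q)\alpha]$. By induction, this kernel lies in the span of the vectors $B^{-i}\alpha$ of Eq. (B2). Applying the same argument to $L_0^\top=-B+\beta\alpha^\top$ places the $p_i$ in the span of the vectors $B^{-i}\beta$. Thus the $2d$ vectors $q_i,p_i$ are independent for small $\mu$.

### 3. The coordinate axes

We construct orthonormal vectors $e_1,\dots,e_J$, smooth in $\mu$, such that for $1\le i\le N$

$$\begin{aligned}
e_j\cdot q_{i-1}&=\mu\tau^{N-i}k_{ji},&\qquad e_j\cdot q_N&=0,\\
e_j\cdot p_{i-1}&=0,&\qquad e_j\cdot p_N&=\mu c_j .
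\end{aligned} \tag{B3}$$

Let the columns of $F$ be the unique vectors in the span of the $q_i,p_i$ with these scalar products. Then $F=O(\mu)$. Let $E_0$ have $J$ orthonormal columns that are smooth in $\mu$ and orthogonal to this span. The columns of

$$E=F+E_0(I-F^\top F)^{1/2}$$

have the required properties.

At $\mu=0$, the matrix $E=E_0$ does not depend on $c_j$ or $k_j$. Since $\mathsf S\mathsf R=I-\sum_iq_ip_i^\top$, we also have $E^\top\mathsf S\mathsf RE=I$ at $\mu=0$.

### 4. Reduction

Put $\mathcal N(u)=e^u-1-u$ and consider, in $\mathbb R^l$,

$$\dot\vartheta=L_\mu\vartheta+E\,\mathcal N(Y),\qquad Y=E^\top L_\mu\vartheta. \tag{B4}$$

We use a scaling of the kind that is usual near a nilpotent equilibrium [23]:

$$\vartheta=\mu^{-1}\sum_{i=0}^N\tau^{i-N}y_i\,q_i+\mathsf S\Lambda^{-1}w .$$

Write $\mathbf y=(y_1,\dots,y_N)$ and $\chi(\lambda)=\lambda^d+\sum_{i\le N}\chi_i\lambda^i$. By Eq. (B3), $Y_j=k_j\cdot\mathbf y+e_j\cdot\mathsf Sw$. In the time $\tau t$, Eq. (B4) becomes exactly

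$$\begin{aligned}
y_i'&=y_{i+1}\qquad(0\le i<N),\\
y_N'&=-\sum_{i=0}^N\chi_iy_i+\sum_{j=1}^Jc_j\,\mathcal N(Y_j),\\
\tau w'&=\Lambda\big[w+\mathsf RE\,\mathcal N(Y)\big].
\end{aligned} \tag{B5}$$

At $\mu=0$ the fast equation has the equilibrium

$$w_0=-\sum_j\sigma(k_j\cdot\mathbf y)\,\mathsf Re_j .$$

To check this, note that $E^\top\mathsf S\mathsf RE=I$ gives $Y_j=\ln(1+k_j\cdot\mathbf y)$ at $w_0$, and therefore $\mathcal N(Y_j)=\sigma(k_j\cdot\mathbf y)$. The Jacobian at this equilibrium is

$$\Lambda\big[I+\mathsf RE\operatorname{diag}(k_j\cdot\mathbf y)\,E^\top\mathsf S\big].$$

On a fixed ball it is Hurwitz for all sufficiently small $k_j$, independently of the $c_j$.

The reduced system of Eq. (B5) is Eq. (A1) with $G$ replaced by the sum (B1). We take a ball that contains the realizing manifold of Eq. (A1) in its interior. We choose $c_j$ and $k_j$ so that the Jacobian is Hurwitz on this ball and the approximation is close enough for (P1). By (P2), Eq. (B4) then realizes $X$ for some small $\mu>0$, which we fix.

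Complete the $e_j$ to an orthonormal basis of $\mathbb R^l$ and write $L_\mu$ in this basis. It remains antisymmetric plus rank one. It is invertible because $\chi(0)\omega(0)\ne0$, so $Y_j=e_j\cdot L_\mu\vartheta$, $1\le j\le l$, are coordinates. In them Eq. (B4) reads

$$\dot Y=L_\mu z,\qquad z_j=e^{Y_j}-1\ \ (j\le J),\qquad z_j=Y_j\ \ (j>J).$$

By (P1) we may instead take $z_j=(e^{\gamma_jY_j}-1)/\gamma_j$, with $\gamma_j=1$ for $j\le J$ and small $\gamma_j>0$ for $j>J$. The variables $\zeta_j=\gamma_j^{-2}e^{\gamma_jY_j}$ then satisfy Eq. (11), with $\zeta_j^*=\gamma_j^{-2}$ and

$$L=\Gamma L_\mu\Gamma,\qquad\Gamma=\operatorname{diag}(\gamma_j).$$

This matrix has the required form, which proves Proposition 1. ∎

## Appendix C: Quadratic systems

We show that Eq. (16) realizes any smooth field $X$ on a closed manifold. The argument is of the type used for quadratic systems in Ref. [14].

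Embed $M$ in a Euclidean space, and let $\pi$ be the nearest-point projection of a tubular neighborhood. The field $X(\pi y)-\lambda(y-\pi y)$ realizes $X$ for large $\lambda$. By (P1), so does a polynomial field. Applying Eq. (B1) to each component with $\sigma(u)=\sqrt{1+u}$, we find that so does a field $\sum_jc_j\sqrt{1+k_j\cdot y}$, where the $c_j$ are now vectors.

This is the reduced field of

$$y'=-\epsilon y^2+\sum_jc_jw_j,\qquad\epsilon w_j'=1+k_j\cdot y-w_j^2$$

on the stable branch $w_j>0$. By (P2), this system realizes $X$ for some $\epsilon>0$. In the variables $\zeta=(\epsilon y,w/\epsilon)\in\mathbb R^p$ it has the form

$$\zeta'=-\zeta^2+L_1\zeta+b_1 . \tag{C1}$$

Put $k=2p+1$. Define $\iota:\mathbb R^p\to Z$ by $\iota\zeta=(\zeta,-\zeta,0)$, and $P:\mathbb R^k\to\mathbb R^p$ by $(Pv)_j=v_j-v_k$. Then $P\iota=I$, $P\Pi=P$ and $P[(\iota\zeta)^2]=\zeta^2$. The system

$$v'=-\Pi(v^2)+\iota(L_1Pv+b_1)-\eta^{-1}(v-\iota Pv),\qquad v\in Z,$$

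has the form (16). Its slow variable is $\zeta=Pv$, and its fast variable $w=v-\iota Pv$ obeys $\eta w'=-w+O(\eta)$. The reduced system is Eq. (C1). By (P2), it realizes $X$ for small $\eta>0$. ∎
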